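\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\begin{frontmatter}

\title{Wishart eigenvalues as reciprocal absorption times and \\ the leading eigenvalues of an elliptical Wishart matrix with fractional degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a real central Wishart matrix with arbitrary covariance, singular or not, records the successive losses of rank of a matrix diffusion. Its nonzero eigenvalues are the reciprocals of the absorption times, and its eigenvectors are the directions lost. The diffusion is defined for all degrees of freedom $\nu>0$, including those for which, by Gindikin's theorem, no Wishart matrix exists. We deduce that the density of the $k$ leading eigenvalues and eigenvectors, continued analytically in $\nu$, is a probability density exactly when $\nu>k-1$, whatever the dimension, and that the eigenvalues increase stochastically with $\nu$. The same threshold holds under elliptical models with a completely monotone generator. Conversely, for non-integer $\nu$ and a smooth generator whose derivatives satisfy a decay condition, the continued density of the $\lceil\nu\rceil$ leading eigenvalues and eigenvectors is nonnegative for all dimensions and covariances only if the generator is completely monotone.
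\end{abstract}

\end{frontmatter}

\section{Introduction}

Exact distributions of the eigenvalues of a Wishart matrix of order $m$ with $n$ degrees of freedom have been derived separately for $n\ge m$ and $n<m$. In the non-singular case, Sugiyama~\cite{Su} expressed the distribution of the largest eigenvalue by the hypergeometric functions of Constantine~\cite{Co}, and Caro-Lopera et al.~\cite{CGB} treated elliptical models. In the singular case, the density is due to Uhlig~\cite{Uh} and the distribution of the largest eigenvalue to Shimizu and Hashiguchi~\cite{SH}. Shinozaki et al.~\cite{SSH} extended the singular theory to elliptical models. They also observed, in their Corollary~8, that one formula gives the distribution of the largest eigenvalue in both cases.

That formula can be written so that $n$ may be replaced by any real $\nu>0$. The matrix admits no such interpolation. Gindikin~\cite{Gi} proved that, for $\nu>0$, the function $|I_m+2\Sigma Z|^{-\nu/2}$ is the Laplace transform of a probability distribution if and only if $\nu$ belongs to
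\[
\Lambda_m=\{1,\dots,m-1\}\cup(m-1,\infty);
\]
see also Peddada and Richards~\cite{PR}. The noncentral case was settled by Letac and Massam~\cite{LM} and Graczyk et al.~\cite{GMM}. These results concern the whole matrix. They leave open how much of its eigenstructure survives outside $\Lambda_m$, and what random object the interpolated formulas describe.

In this paper, we answer both questions with one construction. We start the Wishart process of Bru~\cite{Br} at $\Sigma^{-1}$ with drift parameter $m+1-\nu$. Each time it becomes singular, we discard its null direction and continue on the orthogonal complement. Exactly $r=\min(m,\lceil\nu\rceil)$ directions $u_1,\dots,u_r$ are lost, at times $T_1<\dots<T_r$. Our main result is that
\begin{align}\label{eq:W}
W=\sum_{i=1}^r T_i^{-1}u_iu_i^\top
\end{align}
has the Wishart distribution $\mathcal{W}_m(\nu,\Sigma)$ whenever $\nu\in\Lambda_m$. For all other $\nu>0$, its nonzero eigenvalues and their eigenvectors have the analytically continued density. Thus, for the $k$ leading components, Gindikin's threshold $m-1$ drops to $k-1$, and we show that it drops no further.

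For $m=1$, this is the classical fact that a squared Bessel process hits zero at an inverse gamma time~\cite{GY}. The closest earlier work is that of Donati-Martin et al.~\cite{DDMY}. They obtained the absolute continuity relation between the parameters $m+1-\nu$ and $m+1+\nu$, and deduced a ${}_1F_1$ formula for the distribution of the first time $T_1$. That relation is our starting point. We add the joint law of the time and place of absorption, which allows the process to be followed through all losses of rank. Graczyk and Ma{\l}ecki~\cite{GM19} studied a different continuation of the eigenvalue process, in which particles pass below zero. Related in spirit are the matrix Dufresne identity of Rider and Valk\'o~\cite{RV}, which represents a non-singular inverse Wishart matrix as a perpetuity, and the representation of a multivariate inverse Gaussian law by hitting times due to Sabot and Zeng~\cite{SZ}.

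In Section~\ref{sec:cont}, we continue the density of the leading components in $\nu$ and show that it is not a probability density for $\nu\le k-1$. The representation \eqref{eq:W} is proved in Section~\ref{sec:abs}. Section~\ref{sec:frac} treats fractional degrees of freedom under normality. In Section~\ref{sec:ell}, we determine which generators admit the extension in all dimensions, and we apply the result to the matrix-variate $t$ and Kotz-type models.

\section{Continuation of the density of the leading components}\label{sec:cont}

We use the notation of Muirhead~\cite{Mu}. Thus $|Y|$ is a determinant, $(dY)=\prod_{i\le j}dy_{ij}$, $\Gamma_p$ is the multivariate gamma function, and $\C_\kappa$ is the zonal polynomial of a partition $\kappa$. Determinants and gamma functions of order zero equal one. For $p\times p$ symmetric matrices $A$ and $Z>0$, and $b>(p-1)/2$, Theorem~7.2.7 of \cite{Mu} states that
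\begin{align}\label{eq:laplace}
\int_{Y>0}\etr(-ZY)|Y|^{b-(p+1)/2}\C_\kappa(AY)(dY)=\Gamma_p(b)(b)_\kappa|Z|^{-b}\C_\kappa(AZ^{-1}).
\end{align}

A \emph{generator} is a function $h\in C^\infty(0,\infty)$ with $h\ge0$ and $h\not\equiv0$. For $\Sigma>0$ and $\nu>m-1$, the elliptical Wishart measure on $W>0$ is
\begin{align}\label{eq:EW}
\frac{\pi^{m\nu/2}}{\Gamma_m(\nu/2)|\Sigma|^{\nu/2}}|W|^{(\nu-m-1)/2}h(\tr\Sigma^{-1}W)(dW).
\end{align}
It has total mass one when
\begin{align}\label{eq:norm}
\frac{\pi^{m\nu/2}}{\Gamma(m\nu/2)}\int_0^\infty z^{m\nu/2-1}h(z)\,dz=1.
\end{align}
We keep $h$ fixed while continuing in $\nu$, and impose \eqref{eq:norm} only at the value of $\nu$ under consideration.

Let $1\le k\le m$ and $d=m-k$. The \emph{$k$ leading components} of $W$ are the pair $(L,H)$. Here $L=\diag(\ell_1,\dots,\ell_k)$ contains the $k$ largest eigenvalues, $\ell_1>\dots>\ell_k>0$, and $H$ contains the corresponding unit eigenvectors, with independent random signs. Let $(dH)$ be the invariant probability measure on the Stiefel manifold $V_{k,m}$, and put $\Delta(L)=\prod_{i<j}(\ell_i-\ell_j)$. Write $W=HLH^\top+H_\perp YH_\perp^\top$, where $(H\mid H_\perp)$ is orthogonal. Applying the Jacobian of the spectral decomposition~\cite[Theorem~3.2.17]{Mu} to both $W$ and $Y$, we have
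\begin{align}\label{eq:jac}
(dW)=\omega_{m,k}\,\Delta(L)\prod_{i=1}^k|\ell_iI_d-Y|\,(dL)(dH)(dY),\qquad \omega_{m,k}=\frac{\pi^{mk/2}}{\Gamma_k(m/2)}.
\end{align}

To integrate out $Y$, we define
\[
\R_a[\phi]=\frac1{\Gamma_d(a)}\int_{0<V<I_d}|V|^{a-(d+1)/2}\phi(V)(dV),\qquad \mathrm{Re}(a)>\frac{d-1}2,
\]
for $\phi$ smooth near $\{0\le V\le I_d\}$. If $d=0$, then $\R_a[\phi]=\phi$. Let $\|\phi\|_N$ be the largest absolute value on $\{0\le V\le I_d\}$ of the derivatives of $\phi$ of order at most $N$.

\begin{lemma}\label{lem:R}
The function $a\mapsto\R_a[\phi]$ extends to an entire function. For $a$ in any compact set, there are constants $C$ and $N$ such that $|\R_a[\phi]|\le C\|\phi\|_N$.
\end{lemma}

\begin{proof}
For a smooth, compactly supported function $\psi$ of an $e\times e$ symmetric matrix, let
\[
R_b[\psi]=\frac1{\Gamma_e(b)}\int_{S>0}|S|^{b-(e+1)/2}\psi(S)(dS).
\]
This Riesz integral extends to an entire function of $b$ through $R_b[\psi]=R_{b+N}[\det(-\nabla)^N\psi]$; see Faraut and Kor\'anyi~\cite[Theorem~VII.2.2]{FK}.

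By a partition of unity, we may assume that $\phi$ is supported near a point $V^*$ with $0\le V^*\le I_d$. Write $V$ in blocks, with index $0$ for $\ker V^*$ and index $1$ for its complement, and let $e=\dim\ker V^*$. Near $V^*$ we have $V_{11}>0$ and $I-V_{00}>0$. Put
\[
S_0=V_{00}-V_{01}V_{11}^{-1}V_{10},\qquad S_1=I-V_{11}-V_{10}(I-V_{00})^{-1}V_{01}.
\]
Since $V^*_{01}=0$, the variables $(S_0,S_1,V_{01})$ are local coordinates. In these coordinates the domain is $\{S_0>0,\ S_1>0\}$, and $|V|=|S_0||V_{11}|$. The integral over $S_0$ is therefore $\Gamma_e(b)R_b[\psi_a]$, where $b=a-(d-e)/2$ and $\psi_a$ is smooth, compactly supported and entire in $a$. The ratio $\Gamma_e(b)/\Gamma_d(a)=\pi^{-e(d-e)/2}/\Gamma_{d-e}(a)$ is entire, and both assertions follow.
\end{proof}

Put $a=(\nu-k)/2$, so that $\Gamma_m(\nu/2)=\pi^{kd/2}\Gamma_k(\nu/2)\Gamma_d(a)$. Substituting $Y=\ell_kV$ in \eqref{eq:jac}, we find that the density of $(L,H)$ under \eqref{eq:EW} is
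\begin{align}\label{eq:f}
f^h_{\nu,k}(L,H;\Sigma)&=\frac{\pi^{(m\nu+k^2)/2}}{\Gamma_k(\nu/2)\Gamma_k(m/2)|\Sigma|^{\nu/2}}\,|L|^{(\nu-m-1)/2}\Delta(L)\,\ell_k^{da}\,\R_a[\phi],\\
\phi(V)&=h\bigl(\tr\Sigma^{-1}HLH^\top+\ell_k\tr\Sigma^{-1}H_\perp VH_\perp^\top\bigr)\prod_{i=1}^k|\ell_iI_d-\ell_kV|.\nonumber
\end{align}
By Lemma~\ref{lem:R}, this function is entire in $\nu$ and jointly continuous in $(\nu,L,H,\Sigma)$. We call it the \emph{continued density}. For the normal generator $(2\pi)^{-m\nu/2}e^{-z/2}$, whose normalizing factor is also entire, we write simply $f_{\nu,k}$.

\begin{theorem}\label{thm:non}
Let $k\le m$ and $0<\nu\le k-1$, and let $h$ be any generator. If $\nu$ is an integer, then $f^h_{\nu,k}\equiv0$. Otherwise, neither $f^h_{\nu,k}$ nor its marginal $\int f^h_{\nu,k}(dH)$ is integrable.
\end{theorem}

\begin{proof}
In the integer case, $1/\Gamma_k(\nu/2)=0$. In the other case, fix $\ell_1,\dots,\ell_{k-1}$ and let $\ell_k\to0$. Denote the columns of $H$ by $u_i$. In every norm $\|\cdot\|_N$, and uniformly in $H$,
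\[
\ell_k^{-d}\phi(V)\to|I_d-V|\;h\Bigl(\sum_{i<k}\ell_iu_i^\top\Sigma^{-1}u_i\Bigr)\prod_{i<k}\ell_i^d .
\]
The matrix beta integral gives $\R_a[\,|I_d-V|\,]=\Gamma_d((d+3)/2)/\Gamma_d(a+(d+3)/2)$. This number and $1/\Gamma_k(\nu/2)$ are nonzero because $\nu$ is not an integer. Hence
\[
f^h_{\nu,k}=\ell_k^{(m-k+1)(\nu-k+1)/2-1}\Bigl\{C\,h\Bigl(\sum_{i<k}\ell_iu_i^\top\Sigma^{-1}u_i\Bigr)+o(1)\Bigr\},
\]
where $C\ne0$ does not depend on $H$ or $\ell_k$. The exponent is less than $-1$. The integral over $H$ of the factor $h(\cdot)$ is positive for a nonempty open set of $(\ell_1,\dots,\ell_{k-1})$, which proves the assertion.
\end{proof}

\section{Wishart eigenvalues as reciprocal absorption times}\label{sec:abs}

Let $B_t$ be a $p\times p$ matrix of independent standard Brownian motions. For real $\mu$ and $A>0$, consider
\begin{align}\label{eq:sde}
dX_t=X_t^{1/2}dB_t+dB_t^\top X_t^{1/2}+(p+1-\mu)I_p\,dt,\qquad X_0=A.
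\end{align}
We call $\mu$ the \emph{index}. The coefficients are locally Lipschitz on the open cone, so there is a unique solution up to the exit time $T$. The trace of $X$ is a squared Bessel process and does not explode. Hence, on $\{T<\infty\}$, the coefficients stay bounded and $X_t$ converges to a singular matrix $X_T$. The law of $X$ is equivariant under orthogonal conjugation, so \eqref{eq:sde} makes sense on any $p$-dimensional Euclidean space.

We use the following known facts~\cite{Br,DDMY,MPS}. If the index is $-\mu\le0$, then $T=\infty$ almost surely, and $X_t$ has the noncentral Wishart density
\begin{align}\label{eq:nonc}
\frac{|Y|^{\mu/2}}{(2t)^{pc}\Gamma_p(c)}\etr\Bigl(-\frac{A+Y}{2t}\Bigr)\,{}_0F_1\Bigl(c;\frac{AY}{4t^2}\Bigr),\qquad c=\frac{p+1+\mu}2.
\end{align}

Let $\nabla$ and $\dv$ refer to the inner product $\tr(YZ)$ on symmetric matrices, and write $Y\circ Z=YZ+ZY$. The infinitesimal generator of \eqref{eq:sde} is
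\begin{align}\label{eq:gen}
\G_\mu g=\dv(Y\circ\nabla g)-\mu\tr\nabla g.
\end{align}
Indeed, the linear map $Y\mapsto Y\circ U$ has trace $(p+1)\tr U$. Both operators therefore multiply $\etr(UY)$ by $2\tr(YU^2)+(p+1-\mu)\tr U$.

The next lemma is essentially due to Donati-Martin et al.~\cite{DDMY}. We include the proof because we need it for all $\mu>0$.

\begin{lemma}\label{lem:killed}
Let $\mu>0$ and $c=(p+1+\mu)/2$. Then $\Pr(X_t\in dY,\ T>t)=q_t(Y)(dY)$, where
\begin{align}\label{eq:q}
q_t(Y)=\frac{|A|^{\mu/2}}{(2t)^{pc}\Gamma_p(c)}\etr\Bigl(-\frac{A+Y}{2t}\Bigr)\,{}_0F_1\Bigl(c;\frac{AY}{4t^2}\Bigr).
\end{align}
Moreover, $T<\infty$ almost surely, and
\begin{align}\label{eq:surv}
\Pr(T>t)=\frac{\Gamma_p((p+1)/2)}{\Gamma_p(c)}\Bigl|\frac A{2t}\Bigr|^{\mu/2}\etr\Bigl(-\frac A{2t}\Bigr)\,{}_1F_1\Bigl(\frac{p+1}2;c;\frac A{2t}\Bigr).
\end{align}
\end{lemma}

\begin{proof}
The function $\psi(Y)=|Y|^{\mu/2}$ satisfies $Y\circ\nabla\psi=\mu\psi I_p$. By \eqref{eq:gen}, $\G_\mu\psi=0$ and $\psi^{-1}\G_\mu(\psi g)=\G_{-\mu}g$. Let $\tau_j$ be the exit times from compact sets exhausting the open cone. For $g\ge0$, Girsanov's theorem gives
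\begin{align}\label{eq:girs}
\E_\mu[g(X_t);\ t<\tau_j]=\E_{-\mu}\bigl[g(X_t)\psi(A)/\psi(X_t);\ t<\tau_j\bigr],
\end{align}
where the subscript is the index. The same holds for functionals of the path up to time $t$. Letting $j\to\infty$ and using \eqref{eq:nonc}, we obtain \eqref{eq:q}. Termwise integration by \eqref{eq:laplace} gives \eqref{eq:surv}, which tends to zero as $t\to\infty$.
\end{proof}

The power of $|Y|$ has cancelled in \eqref{eq:q}, so $q_t$ is smooth up to the boundary of the cone. This allows us to compute where the process is absorbed. For a unit vector $u$, let $A_u$ denote the compression of $A$ to $u^\perp$.

\begin{theorem}\label{thm:exit}
Let $\mu>0$. Almost surely, $X_T$ has rank $p-1$. Let $u$ be its unit null vector with a random sign, and let $Y$ be its restriction to $u^\perp$. With respect to $dt\,(du)(dY)$, the triple $(T,u,Y)$ has the density
\begin{align}\label{eq:K}
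K_\mu(A;t,u,Y)=\frac{\mu\,\omega_{p,1}|A|^{\mu/2}|Y|}{(2t)^{pc}\Gamma_p(c)}\exp\Bigl(-\frac{\tr A+\tr Y}{2t}\Bigr)\,{}_0F_1\Bigl(c;\frac{A_uY}{4t^2}\Bigr).
\end{align}
\end{theorem}

\begin{proof}
Let $g$ be smooth and compactly supported on the space of all symmetric matrices. By It\^o's formula, for $0<t_1<t_2$,
\begin{align}\label{eq:dynkin}
\E[g(X_T);\ t_1<T\le t_2]=\int_{t_1}^{t_2}\!\!\int_{Z>0}(q_t\,\G_\mu g-g\,\partial_tq_t)(dZ)\,dt.
\end{align}
Taking $g$ supported in the open cone shows that $\partial_tq_t=\dv(Z\circ\nabla q_t)+\mu\tr\nabla q_t$. For general $g$, the integrand in \eqref{eq:dynkin} is therefore $\dv J$, where
\[
J(Z)=q_t\,Z\circ\nabla g-g\,Z\circ\nabla q_t-\mu\,g\,q_tI_p .
\]
This vector field is smooth and compactly supported.

The smallest eigenvalue $\lambda$ of $Z$ is a Lipschitz function. Almost everywhere its gradient is $uu^\top$, where $u$ is the corresponding eigenvector. Integration by parts gives
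\[
\int_{Z>0}\min(\lambda/\varepsilon,1)\,\dv J\,(dZ)=-\frac1\varepsilon\int_{0<\lambda<\varepsilon}u^\top Ju\,(dZ).
\]
Write $Z=\lambda uu^\top+Y$, where $Y$ acts on $u^\perp$. As in \eqref{eq:jac}, $(dZ)=\omega_{p,1}|Y-\lambda I_{p-1}|\,d\lambda\,(du)(dY)$ on $Y>\lambda I_{p-1}$. At $\lambda=0$ we have $Zu=0$, and hence $u^\top Ju=-\mu gq_t$. Letting $\varepsilon\to0$, we obtain
\[
\int_{Z>0}\dv J\,(dZ)=\mu\,\omega_{p,1}\iint(g\,q_t)(0\oplus Y)\,|Y|\,(dY)(du).
\]
Together with \eqref{eq:dynkin}, this determines the law of $(T,X_T)$. That law is carried by matrices of rank $p-1$ and has the stated density.
\end{proof}

We now define the \emph{absorption process} with parameters $\nu>0$ and $\Sigma>0$. Put $T_0=0$, $E_0=\mathbb{R}^m$ and $Y_0=\Sigma^{-1}$. From time $T_j$, run \eqref{eq:sde} on $E_j$ with initial value $Y_j$, index $\nu-j$ and a new independent Brownian motion. If this process becomes singular, let $T_{j+1}$ be the time and $u_{j+1}$ the null vector with a random sign. Let $E_{j+1}=E_j\cap u_{j+1}^\perp$, and let $Y_{j+1}$ be the restriction of the terminal value to $E_{j+1}$.

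The drift parameter in \eqref{eq:sde} equals $m+1-\nu$ at every stage. A stage with $j<m$ ends in finite time if and only if $\nu-j>0$. Hence there are exactly $r=\min(m,\lceil\nu\rceil)$ absorptions, and \eqref{eq:W} defines a random matrix $W$ of rank $r$.

\begin{theorem}\label{thm:main}
If $\nu\in\Lambda_m$, then $W\sim\mathcal{W}_m(\nu,\Sigma)$.
\end{theorem}

\begin{proof}
We first evaluate an integral of \eqref{eq:K}. Let $U\ge0$ act on $u^\perp$. Since $1+(\mu-1)/2=c-p/2$, we can apply \eqref{eq:laplace} in dimension $p-1$ with $b=c$ and $Z=(I+tU)/(2t)$. The factors $(c)_\kappa$ cancel, and the series sums to $\etr\{A_u(I+tU)^{-1}/(2t)\}$. Thus
\begin{align}\label{eq:key}
\int K_\mu(A;t,u,Y)|Y|^{(\mu-1)/2}\etr\Bigl(-\frac{UY}2\Bigr)(dY)
=C\,\frac{|A|^{\mu/2}}{t^{c}|I+tU|^{c}}\exp\Bigl\{-\frac{u^\top Au}{2t}-\frac12\tr A_uU(I+tU)^{-1}\Bigr\}.
\end{align}
In this proof, $C$ denotes constants depending only on $p$ and $\mu$.

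Consider the absorption process in dimension $p$ with initial value $A$ and index $\mu\in\Lambda_p\cup\{0\}$, and let $r=\min(p,\lceil\mu\rceil)$. We claim that $(T_i,u_i)_{i\le r}$ has the density
\begin{align}\label{eq:claim}
C\,|A|^{\mu/2}\prod_{i<j}(t_j-t_i)\prod_{i=1}^rt_i^{-c}\exp\Bigl(-\frac{u_i^\top Au_i}{2t_i}\Bigr),\qquad 0<t_1<\dots<t_r.
\end{align}
We use induction on $r$. If $r=0$, then $p=0$ or $\mu=0$, and there is nothing to prove.

Let $r\ge1$ and condition on $(T_1,u_1,Y_1)=(t_1,u_1,Y)$. The rest of the process has dimension $p-1$ and index $\mu-1$, so $c$ is replaced by $c-1$. Put $s_i=t_i-t_1$ and $U=\sum_{i\ge2}s_i^{-1}u_iu_i^\top$. By the induction hypothesis, the conditional density of the remaining variables is
\[
C\,|Y|^{(\mu-1)/2}\etr(-UY/2)\prod_{2\le i<j}(t_j-t_i)\prod_{i\ge2}s_i^{1-c}.
\]
Multiply by $K_\mu(A;t_1,u_1,Y)$ and integrate over $Y$ by \eqref{eq:key}. Because
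\[
|I+t_1U|=\prod_{i\ge2}\frac{t_i}{s_i},\qquad U(I+t_1U)^{-1}=\sum_{i\ge2}t_i^{-1}u_iu_i^\top,
\]
each factor $s_i^{1-c}$ becomes $(t_i-t_1)t_i^{-c}$, and \eqref{eq:claim} follows.

Now take $p=m$, $\mu=\nu$ and $A=\Sigma^{-1}$, and set $\ell_i=1/t_i$. The density of $(L,H)$ is proportional to
\[
|L|^{c-r-1}\Delta(L)\etr\Bigl(-\frac12\Sigma^{-1}HLH^\top\Bigr).
\]
If $\nu>m-1$, then $r=m$ and $c-r-1=(\nu-m-1)/2$. By \eqref{eq:jac}, this is the non-singular Wishart distribution. If $\nu<m$ is an integer, then $r=\nu$ and $c-r-1=(m-\nu-1)/2$. This is the singular Wishart distribution in spectral coordinates~\cite{Uh,SH}. In both cases the constants agree because the total masses are one.
\end{proof}

The case $\nu=1$ extends L\'evy's formula for the time at which Brownian motion hits zero.

\begin{corollary}
Let $Z_t=Z_0+B_t$ be an $m\times m$ Brownian matrix with $Z_0$ invertible. Let $T$ be the first time at which $Z_t$ is singular, and let $u$ be the unit null vector of $Z_T^\top$ with a random sign. Then $u/\sqrt T\sim N_m(0,(Z_0Z_0^\top)^{-1})$.
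\end{corollary}

\begin{proof}
Up to time $T$, the process $Z_tZ_t^\top$ solves \eqref{eq:sde} with index $1$. Hence $uu^\top/T\sim\mathcal{W}_m(1,(Z_0Z_0^\top)^{-1})$.
\end{proof}

The representation also describes what remains after the leading components have been observed.

\begin{corollary}
Let $W\sim\mathcal{W}_m(\nu,\Sigma)$, where $\nu\in\Lambda_m$, and let $1\le k<r$. Given the $k$ leading components, the matrix
\[
\sum_{i=k+1}^r\frac{\ell_k\ell_i}{\ell_k-\ell_i}\,u_iu_i^\top,
\]
acting on $\{u_1,\dots,u_k\}^\perp$, is distributed as a mixture over $\Psi$ of the laws $\mathcal{W}_{m-k}(\nu-k,\Psi)$.
\end{corollary}

\begin{proof}
The coefficients are $(T_i-T_k)^{-1}$. Apply Theorem~\ref{thm:main} to the process after time $T_k$, with $\Psi=Y_k^{-1}$.
\end{proof}

\section{Exact distributions for fractional degrees of freedom}\label{sec:frac}

In this section, $W$ is the matrix \eqref{eq:W} for an arbitrary $\nu>0$. Its eigenvalues are $\ell_i=1/T_i$ for $i\le r$ and $\ell_i=0$ for $i>r$. Outside $\Lambda_m$, the matrix $W$ cannot have the Wishart Laplace transform. Its leading components nevertheless obey the Wishart formulas.

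\begin{theorem}\label{thm:frac}
Let $1\le k\le m$, $\nu>0$ and $\Sigma>0$. The continued density $f_{\nu,k}$ is a probability density if and only if $\nu>k-1$. In that case, it is the density of the $k$ leading components of $W$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:non}. Let $\nu>k-1$, so that $k\le r$. Let $g(L,H)$ be continuous, with compact support in $\{\ell_1>\dots>\ell_k>0\}\times V_{k,m}$. By Theorem~\ref{thm:exit}, the expectation of $g$ is
\begin{align}\label{eq:iter}
\Phi(\nu)=\int g(L,H)\prod_{j=1}^kK_{\nu-j+1}(Y_{j-1};t_j-t_{j-1},u_j,Y_j)\,dt_j\,(du_j)(dY_j),
\end{align}
where $t_0=0$, $\ell_j=1/t_j$, and the $j$th kernel is taken in dimension $m-j+1$.

The right-hand side of \eqref{eq:K} is holomorphic in $\mu$ for $\mathrm{Re}(\mu)>0$. In that region every linear factor of $(c)_\kappa$ has positive real part, so $|(c)_\kappa|\ge(\mathrm{Re}(c))_\kappa$. Since $\C_\kappa(A_uY)\ge0$, it follows that
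\[
|K_\mu|\le\frac{|\mu|\,\Gamma_p(\mathrm{Re}(c))}{\mathrm{Re}(\mu)\,|\Gamma_p(c)|}\,K_{\mathrm{Re}(\mu)}.
\]
The kernel $K_{\mathrm{Re}(\mu)}$ is a probability density. The integral of the absolute value of the integrand in \eqref{eq:iter} is therefore locally bounded on $\mathrm{Re}(\nu)>k-1$. By Fubini's theorem and Cauchy's integral formula, $\Phi$ is holomorphic there.

By Theorem~\ref{thm:main}, $\Phi(\nu)=\int gf_{\nu,k}\,(dL)(dH)$ for real $\nu>m-1$. The right-hand side is entire by Lemma~\ref{lem:R}. The equality thus holds for all $\nu>k-1$, and $g$ was arbitrary.
\end{proof}

For integer degrees of freedom, the eigenvalues increase with $\nu$ because an independent matrix of rank one can be added. Fractional increments of this kind do not exist when $m\ge2$, but the absorption process gives the monotonicity directly.

\begin{theorem}\label{thm:mono}
Let $0<\nu\le\nu'$, and suppose that the ordered eigenvalues of $\Sigma$ and $\Sigma'$ satisfy $\sigma_i\le\sigma_i'$ for all $i$. The eigenvalues of the corresponding matrices $W$ and $W'$ can be coupled so that $\ell_i\le\ell_i'$ for $i=1,\dots,m$ almost surely.
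\end{theorem}

\begin{proof}
By Theorem~\ref{thm:frac} and Scheff\'e's lemma, the law of the eigenvalues is continuous in $\Sigma$. The existence of an ordered coupling is preserved under weak limits. We may therefore assume that $\Sigma$ and $\Sigma'$ have simple spectra.

Label the eigenvalues of the absorption process in increasing order, and set $\lambda_i(t)=0$ for $t\ge T_i$. By Bru~\cite{Br} (see also \cite{GM13}), the surviving eigenvalues satisfy
\begin{align}\label{eq:particles}
d\lambda_i=2\sqrt{\lambda_i}\,db_i+\Bigl(m+1-\nu+\sum_{j\ne i,\ \lambda_j>0}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Bigr)dt,
\end{align}
with independent Brownian motions $b_i$, and they do not collide during a stage of nonpositive index. By \eqref{eq:girs}, they do not collide during a stage of positive index either. They are also distinct at each absorption time, since $Y$ has a density in Theorem~\ref{thm:exit}. The coefficients of \eqref{eq:particles} are locally Lipschitz as long as the surviving eigenvalues are positive and distinct. We can thus construct both systems, stage by stage, from the same $b_1,\dots,b_m$.

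Initially $\lambda_i'\le\lambda_i$ for all $i$. Suppose that this holds at time zero or at an absorption time of either system. We show that it persists until the next such time.

Every index that survives in the primed system survives in the other. If $j$ survives only in the unprimed system and $i$ survives in both, then $j<i$, so $j$ contributes a positive term to the drift of $\lambda_i$. On each of the regions $x>y>0$ and $y>x>0$, the function $(x+y)/(x-y)$ decreases in $x$ and increases in $y$.

Stop when a surviving eigenvalue, or a gap between two of them, leaves $[1/N,N]$ in either system, and put $D_i=(\lambda_i'-\lambda_i)^+$. On $\{D_i>0\}$, the preceding observations bound the drift of $\lambda_i'-\lambda_i$ above by $C_N\sum_jD_j$. The local time of $\lambda_i'-\lambda_i$ at zero vanishes~\cite[Chapter~IX, Lemma~3.3]{RY}. Tanaka's formula and Gronwall's inequality then give $D_i=0$ up to the stopping time. Letting $N\to\infty$ and using continuity, we obtain the order up to and including the next absorption.

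There are at most $2m$ absorptions, so $\lambda_i'\le\lambda_i$ at all times. Hence $T_i'\le T_i$, where $T_i=\infty$ if $\lambda_i$ is never absorbed.
\end{proof}

In particular, the percentage points at a fractional $\nu>1$ lie between those at the two neighbouring integers. For the largest eigenvalue, the distribution has the classical form.

\begin{corollary}\label{cor:l1}
Let $\nu>0$, $c=(m+\nu+1)/2$ and $C_{m,\nu}=\Gamma_m((m+1)/2)/\Gamma_m(c)$. Then
\begin{align}\label{eq:l1}
\Pr(\ell_1<x)=C_{m,\nu}\Bigl|\frac x2\Sigma^{-1}\Bigr|^{\nu/2}\etr\Bigl(-\frac x2\Sigma^{-1}\Bigr)\,{}_1F_1\Bigl(\frac{m+1}2;c;\frac x2\Sigma^{-1}\Bigr).
\end{align}
Furthermore, let $n_2>m-1$, $b=(\nu+n_2)/2$ and $A=x\Sigma^{-1}$. The formula for Roy's two-sample largest root,
\begin{align}\label{eq:roy}
C_{m,\nu}\frac{\Gamma_m(b)}{\Gamma_m(n_2/2)}\frac{|A|^{\nu/2}}{|I_m+A|^{b}}\;{}_2F_1\Bigl(\frac{m+1}2,b;c;A(I_m+A)^{-1}\Bigr),
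\end{align}
is a distribution function in $x>0$ and is nonincreasing in $\nu$.
\end{corollary}

\begin{proof}
Formula \eqref{eq:l1} is \eqref{eq:surv} with $t=1/x$. Replace $\Sigma^{-1}$ in \eqref{eq:l1} by $\Sigma^{-1/2}S\Sigma^{-1/2}$, where $S\sim\mathcal{W}_m(n_2,I_m)$, and take the expectation by \eqref{eq:laplace}. The result is \eqref{eq:roy}. It is thus a mixture of distribution functions, each nonincreasing in $\nu$ by Theorem~\ref{thm:mono}.
\end{proof}

\section{Elliptical models}\label{sec:ell}

For $\nu\in\Lambda_m$, every generator satisfying \eqref{eq:norm} defines an elliptical Wishart matrix. For fractional $\nu$, the generator matters. Recall that $h$ is \emph{completely monotone} if $(-1)^jh^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, this is equivalent to
\begin{align}\label{eq:bern}
h(z)=\int_{[0,\infty)}e^{-sz/2}\,G(ds)
\end{align}
for a positive measure $G$.

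\begin{theorem}\label{thm:cm}
Let $h$ be a completely monotone generator, let $k\le m$, and let $\nu>k-1$. Then $f^h_{\nu,k}\ge0$. If \eqref{eq:norm} holds, then $f^h_{\nu,k}$ is the density of the $k$ leading components of $W/s$, where $W$ is given by \eqref{eq:W} and $s$ is an independent variable with law $(2\pi/s)^{m\nu/2}G(ds)$. In that case, for every $x>0$,
\begin{align}\label{eq:1P1}
\Pr(\ell_1<x)=\pi^{m\nu/2}C_{m,\nu}|x\Sigma^{-1}|^{\nu/2}\sum_{j=0}^\infty\frac{(-1)^jh^{(j)}(x\tr\Sigma^{-1})}{j!}\sum_{|\kappa|=j}\frac{((m+1)/2)_\kappa}{((m+\nu+1)/2)_\kappa}\,\C_\kappa(x\Sigma^{-1}),
\end{align}
where $\kappa$ has at most $m$ parts, and the series converges.
\end{theorem}

\begin{proof}
The argument of $h$ in \eqref{eq:f} stays in a compact subset of $(0,\infty)$. On such a set, \eqref{eq:bern} converges uniformly together with all its derivatives. By Lemma~\ref{lem:R}, we may interchange $\R_a$ with the integral over $s$.

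For $s>0$, the generator $e^{-sz/2}$ gives the function $(2\pi/s)^{m\nu/2}f_{\nu,k}(L,H;\Sigma/s)$, which is nonnegative by Theorem~\ref{thm:frac}. Nonnegativity for $s=0$ follows by continuity. Condition \eqref{eq:norm} says that $G(\{0\})=0$ and $\int(2\pi/s)^{m\nu/2}G(ds)=1$, which proves the second assertion. Finally, replace $\Sigma$ by $\Sigma/s$ in \eqref{eq:l1} and integrate over $s$. All terms are nonnegative, and termwise integration gives \eqref{eq:1P1}.
\end{proof}

For integer $\nu$, formula \eqref{eq:1P1} is the Kummer form of the ${}_1P_1$ expression of Shinozaki et al.~\cite{SSH}.

We now prove a converse for generators satisfying
\begin{align}\label{eq:symbol}
\sup_{z\ge1}z^j|h^{(j)}(z)|<\infty,\qquad j=0,1,2,\dots.
\end{align}
This condition holds for every completely monotone function, and for every generator that decreases rapidly together with its derivatives. For $\gamma>0$, let
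\[
\mathcal{I}^\gamma g(z)=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}g(z+s)\,ds,\qquad \mathcal{D}^\gamma h=\mathcal{I}^{N-\gamma}\bigl[(-1)^Nh^{(N)}\bigr],
\]
where $N>\gamma$ is an integer. These are the Weyl fractional integral and derivative. Under \eqref{eq:symbol}, the integral defining $\mathcal{D}^\gamma h$ converges absolutely and does not depend on $N$.

\begin{theorem}\label{thm:conv}
Let $\nu>0$ be a non-integer, put $r=\lceil\nu\rceil$, and let $h$ be a generator satisfying \eqref{eq:symbol}.
\begin{itemize}
\item[(i)] Let $m>r$ and $\gamma=(m-r)(r-\nu)/2$. If $f^h_{\nu,r}\ge0$ for every $m\times m$ matrix $\Sigma>0$, then $\mathcal{D}^\gamma h\ge0$, and $(-1)^jh^{(j)}\ge0$ for all integers $0\le j<\gamma$.
\item[(ii)] We have $f^h_{\nu,r}\ge0$ for all $m>r$ and all $\Sigma>0$ if and only if $h$ is completely monotone.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from part (i) and Theorem~\ref{thm:cm}, because $\gamma\to\infty$ as $m\to\infty$.

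To prove (i), put $d=m-r$ and $a=(\nu-r)/2$, so that $da=-\gamma$. Fix $z>0$ and a matrix $L$ with $\ell_r=1$. Let $H$ consist of the first $r$ coordinate vectors, and take
\[
\Sigma^{-1}=\diag\bigl((z/\tr L)I_r,\ \beta I_d\bigr),\qquad \beta\ge3.
\]
The factor in front of $\R_a$ in \eqref{eq:f} is positive, since $\nu>r-1$. Hence
\begin{align}\label{eq:pos}
\R_a\bigl[P(V)h(z+\beta\tr V)\bigr]\ge0,\qquad P(V)=\prod_{i=1}^r|\ell_iI_d-V|.
\end{align}
We evaluate the left-hand side as $\beta\to\infty$.

Let $\chi$ be smooth, equal to one on $(-\infty,1/3]$ and zero on $[2/3,\infty)$. By \eqref{eq:symbol}, each derivative of $s\mapsto h(z+\beta s)$ is bounded on $s\ge1/3$, uniformly in $\beta$. By Lemma~\ref{lem:R}, inserting the factor $\chi(\tr V)$ in \eqref{eq:pos} changes the value by $O(1)$. After this insertion, the constraint $V<I_d$ holds automatically.

Put $g(s)=\chi(s)h(z+\beta s)$, and let $P_j$ be the homogeneous part of $P$ of degree $j$. For $\alpha>(d-1)/2$, we use $s=\tr V$ as a radial coordinate and integrate by parts $N$ times. This gives
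\[
\R_\alpha[P_j(V)g(\tr V)]=\frac{c_j(\alpha)}{\Gamma(d\alpha+j+N)}\int_0^\infty s^{d\alpha+j+N-1}(-1)^Ng^{(N)}(s)\,ds,
\]
where
\[
c_j(\alpha)=\frac1{\Gamma_d(\alpha)}\int_{V>0}|V|^{\alpha-(d+1)/2}P_j(V)\etr(-V)(dV)=P_j(-\nabla)|Z|^{-\alpha}\Big|_{Z=I_d}.
\]
The function $c_j$ is a polynomial in $\alpha$, and $c_0=P(0)>0$. For $N>\gamma$, the identity continues analytically to $\alpha=a$. The interval $[1/3,2/3]$ contributes $O(1)$, and therefore
\[
\R_a[P_j(V)g(\tr V)]=\frac{c_j(a)\,\beta^\gamma}{\Gamma(N+j-\gamma)}\int_0^{\beta/3}\Bigl(\frac s\beta\Bigr)^js^{N-\gamma-1}(-1)^Nh^{(N)}(z+s)\,ds+O(1).
\]
By dominated convergence, the terms with $j\ge1$ are $o(\beta^\gamma)$. The left-hand side of \eqref{eq:pos} is thus $\beta^\gamma\{P(0)\mathcal{D}^\gamma h(z)+o(1)\}$, which shows that $\mathcal{D}^\gamma h\ge0$.

Finally, for $1\le j<\gamma$, condition \eqref{eq:symbol} and Fubini's theorem give
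\[
(-1)^jh^{(j)}=\mathcal{I}^{N-j}\bigl[(-1)^Nh^{(N)}\bigr]=\mathcal{I}^{\gamma-j}\mathcal{D}^\gamma h\ge0.
\]
The case $j=0$ holds by assumption.
\end{proof}

Part (ii) resembles Schoenberg's characterization of normal scale mixtures~\cite{Sc}. Here, however, no consistency between dimensions is required, and the restriction on $h$ disappears when $\nu$ is an integer. Theorem~\ref{thm:conv} concerns the joint density of $\lceil\nu\rceil$ eigenvalues and their eigenvectors. It does not assert that complete monotonicity is necessary for \eqref{eq:1P1} alone to be a distribution function.

The two models computed in \cite{SSH} fall on opposite sides of this criterion.

\begin{corollary}
\begin{itemize}
\item[(i)] Under the matrix-variate $t$ model, with
\[
h(z)=\frac{\Gamma((m\nu+\rho)/2)}{(\pi\rho)^{m\nu/2}\Gamma(\rho/2)}\Bigl(1+\frac z\rho\Bigr)^{-(m\nu+\rho)/2},\qquad \rho>0,
\]
the function $f^h_{\nu,k}$ is a probability density for all $k\le m$ and $\nu>k-1$, and \eqref{eq:1P1} holds for all $\nu>0$.
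\item[(ii)] Under the Kotz-type model with $h(z)\propto ze^{-\theta z}$, $\theta>0$, for every $\nu>0$ outside $\Lambda_m$ there is a $\Sigma>0$ for which $f^h_{\nu,\lceil\nu\rceil}$ takes negative values.
\end{itemize}
\end{corollary}

\begin{proof}
The first generator is completely monotone and satisfies \eqref{eq:norm}, so Theorem~\ref{thm:cm} applies. For the second, $\nu\notin\Lambda_m$ implies that $\nu$ is a non-integer with $\lceil\nu\rceil<m$. Differentiating $\mathcal{D}^\gamma e^{-\theta z}=\theta^\gamma e^{-\theta z}$ with respect to $\theta$ gives
\[
\mathcal{D}^\gamma(ze^{-\theta z})=\theta^{\gamma-1}(\theta z-\gamma)e^{-\theta z}.
\]
This is negative for $z<\gamma/\theta$, and the assertion follows from Theorem~\ref{thm:conv}(i).
\end{proof}

\end{document}
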